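# Failure of the expanding extragradient method in Hilbert space for mappings that are pseudo-monotone or monotone only on the feasible set

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang and Wang studied an extragradient method that projects the initial point onto the intersection of the feasible set with two halfspaces. For continuous maximal monotone mappings and stepsizes bounded away from zero, they state that the iterates converge strongly to the nearest solution if a solution exists, and tend to infinity otherwise. We show that in every infinite-dimensional Hilbert space both conclusions can fail, with all stepsizes equal to one, under either of two relaxations of monotonicity. In the first example the mapping is a $C^\infty$ gradient that is monotone on a specially constructed feasible set. In the second the problem is unconstrained, and the mapping is the gradient of a convex quadratic multiplied by a positive $C^\infty$ function.

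For mappings that are continuous and monotone on the feasible set, the first example is sharp in two respects. Keeping all past halfspaces restores both conclusions, but no prescribed window that eventually discards each of them does. With unit steps and bounded values at the iterates, a bound $O(M_k)$ on the values at the trial points suffices exactly when $\sum M_k^{-2}=\infty$. The examples also expose a gap in the original proof, which we fill for mappings that are monotone on a neighborhood of the feasible set.

**MSC:** 47J20; 47H05; 65K15

**Keywords:** generalized variational inequalities; extragradient method; expansion property; pseudo-monotone mapping; counterexample

## 1 Introduction

Let $X$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $F$ be a multi-valued mapping with nonempty values on $X$. The generalized variational inequality asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with

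$$\langle \omega^*,x-x^*\rangle\ge 0,\qquad \forall x\in X. \tag{1.1}$$

We write $X^*$ for its solution set.

The extragradient method [2] never increases the distance to a solution, but methods with this property may converge only weakly [3–6]. Following Haugazeau [7] and Solodov and Svaiter [8], one can instead project the initial point $x^0$ onto an outer approximation of $X^*$. The distance $\|x^k-x^0\|$ is then nondecreasing, which is called the expansion property. The aim is the following dichotomy.

> **(D)** If $X^*\ne\emptyset$, then $x^k\to P_{X^*}(x^0)$ strongly. If $X^*=\emptyset$, then $\|x^k-x^0\|\to\infty$.

In $\mathbb R^n$, such an extragradient method with an Armijo search was developed by Wang, Xiu and Zhang [9], and extended to multi-valued mappings by Chen [10]. In Hilbert space, Bello Cruz and Iusem [11] proved strong convergence of essentially the same scheme for monotone mappings that are uniformly continuous on bounded sets. Uniform continuity is also assumed for later line search methods, such as that of [12].

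Chen, Wang and Wang [1] state (D) for a maximal monotone mapping that is merely continuous, provided the stepsizes stay away from zero. Once the sequence is defined, their argument uses only consequences of pseudo-monotonicity on $X$. In finite dimension that hypothesis does suffice (see Lemma 3.4). It is natural to expect the same in Hilbert space. We show that this expectation is wrong, even when the line search always accepts its first trial.

- **Monotonicity on $X$ is not enough** (Theorem 3.1). For a smooth gradient that is strongly monotone on a bounded set $X$, the iterates can stay away from the solution. For an unsolvable problem that is monotone on $X$, they can stay bounded. Both failures persist if the method keeps an arbitrarily long prescribed window of past halfspaces, as long as each is eventually discarded.
- **Pseudo-monotonicity on $\mathcal H$ is not enough** (Theorem 3.2). Both halves of (D) fail for the method of [1] with $X=\mathcal H$ and $F=\psi\nabla q$, for suitable convex quadratics $q$ and smooth functions $\psi\ge1$.

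Theorem 3.3 gives positive results that match the first example, both for the memory of the method and for the growth of $F$ at the trial points.

The examples do not satisfy the maximal monotonicity assumption of [1], so they do not refute the theorem stated there. They do show that its proof is incomplete. That proof infers from continuity that $F$ is bounded on the trial points, and this is false in both examples. Theorem 3.3(c) proves the theorem by another argument, which uses monotonicity on a neighborhood of $X$.

We know of no published example in which this method fails for a continuous monotone or pseudo-monotone mapping. In the examples of [3–6] the iterates still converge weakly to a solution, whereas here no weak cluster point is a solution. Three ingredients come from elsewhere. The Gaussian curve in Lemma 3.1 is the one used by Bauschke and Tung [6]. Locally finite sums along a weakly null sequence are a standard source of continuous functions that are unbounded on bounded sets [14]. The loss of compactness in the second example is analogous to condensation in Kingman's model of selection and mutation [15].

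Section 2 collects the facts that we need. Section 3 describes the algorithm, constructs the examples, and proves the matching positive results.

## 2 Preliminaries

We denote by $P_K$ the projection onto a nonempty closed convex set $K$, and by $\rightharpoonup$ weak convergence.

**Lemma 2.1** [16] *A point $u\in K$ equals $P_K(x)$ if and only if $\langle u-x,z-u\rangle\ge0$ for all $z\in K$.*

**Definition 2.1** A mapping $F:K\to\mathcal H$ on a set $K\subseteq\mathcal H$ is

- (i) monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in K$;
- (ii) strongly monotone if, for some $\kappa>0$, this inner product is always at least $\kappa\|x-y\|^2$;
- (iii) pseudo-monotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in K$.

**Lemma 2.2** [16, 17] *Let $F:X\to\mathcal H$ be continuous and pseudo-monotone. A point $x^*\in X$ solves (1.1) if and only if $\langle F(x),x-x^*\rangle\ge0$ for all $x\in X$. In particular, $X^*$ is closed and convex. If $F$ is monotone and $X$ is bounded, then $X^*\neq\emptyset$.*

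**Lemma 2.3** *Let $F:U\to\mathcal H$ be monotone on an open set $U$, and let $C\subset U$ be compact. There are $\rho,B>0$ such that*

$$\langle F(y),y-u\rangle\ge 2\rho\|F(y)\|-B(1+\|y\|),\qquad \forall y\in U,\ u\in C.$$

*Proof* A monotone mapping is locally bounded at interior points of its domain [18]. So, for some $\rho>0$, the closed $2\rho$-neighborhood of $C$ lies in $U$ and $F$ is bounded on it. The claim is trivial if $F(y)=0$. Otherwise put $u'=u+2\rho F(y)/\|F(y)\|$. Then

$$\langle F(y),y-u\rangle-2\rho\|F(y)\|=\langle F(y),y-u'\rangle\ge\langle F(u'),y-u'\rangle,$$

and $u'$ and $F(u')$ range over bounded sets. □

**Remark 2.1** In the setting of [1], nothing is lost by taking $F$ single-valued (compare [19]). Let $F$ be monotone and lower semi-continuous on $X$, let $x,y\in X$, and let $u,v\in F(x)$. Choose $u_n\in F(x+(y-x)/n)$ with $u_n\to u$. Then $\langle u_n-v,y-x\rangle\ge0$. Passing to the limit and exchanging $u$ and $v$ gives $u-v\perp X-X$. Translate so that $0\in X$, and let $L$ be the closed span of $X$. Then $P_LF$ is single-valued and continuous on $X$, and both (1.1) and the method of [1] depend only on $P_LF$.

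The mapping in [1] is introduced with nonempty values on all of $\mathcal H$. If its domain is instead taken to be $X$, maximality makes $F(x)$ invariant under adding normal vectors to $X$ at $x$, so compactness of the values forces $X=\mathcal H$. Under either reading, a selection of $P_LF$ is monotone on all of $L$.

## 3 Main results

From now on $F$ is single-valued and continuous on $X$. We allow the method to keep old halfspaces. A *window* is a prescribed sequence of integers $\varphi(k)$ with $0\le\varphi(k)\le k$. The method of [1] is the case $\varphi(k)=k$.

**Algorithm 3.1**

**Step 0:** Choose $\sigma,\gamma\in(0,1)$, a window $\varphi$ and $x^0\in X$. Put $k=0$.

**Step 1:** Compute $\xi^k=F(x^k)$, $z^k=P_X(x^k-\xi^k)$ and $r^k=x^k-z^k$. Stop if $r^k=0$. Otherwise let $\eta_k$ be the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ with

$$\langle F(x^k-\eta r^k),r^k\rangle\ge\sigma\|r^k\|^2. \tag{3.1}$$

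Put $y^k=x^k-\eta_kr^k$ and $\zeta^k=F(y^k)$.

**Step 2:** Define

$$H_k^1=\{x:\langle\zeta^k,x-y^k\rangle\le0\},\qquad H_k^2=\{x:\langle x^0-x^k,x-x^k\rangle\le0\},$$

$$C_k=X\cap\bigcap_{j=\varphi(k)}^{k}\bigl(H_j^1\cap H_j^2\bigr).$$

Put $x^{k+1}=P_{C_k}(x^0)$, increase $k$ by one, and return to Step 1.

For the first example we choose the iterates in advance and then build the problem around them. The next lemma provides a sequence that satisfies the constraints $H_j^2$ over long windows but does not converge strongly.

**Lemma 3.1** *Let $\mathcal H$ be infinite-dimensional, $e$ a unit vector, and $\varepsilon>0$. Suppose $\varphi(k)\to\infty$, $M_k>0$ and $\sum M_k^{-2}<\infty$. There exist $\delta\in(0,\sqrt\varepsilon\,]$, nondecreasing integers $N(k)>k+1$, and vectors $v^k,c^k,d^k\perp e$ $(k\ge1)$ such that $v^1=0$, $\|v^k\|^2\le\varepsilon$, and the following hold for $j,k\ge1$:*

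- *(i) $\langle v^k,v^j-v^k\rangle\le0$, with equality if $k\le j<N(k)$ and strict inequality if $j<k$;*
- *(ii) $\langle d^k,v^j\rangle$ equals $0$ if $j\le k$, equals $1$ if $k<j<N(k)$, and equals $\frac12$ if $j\ge N(k)$; moreover $\|d^k\|=O(M_k)$;*
- *(iii) $c^k\rightharpoonup0$, and $\langle v^k,v^j-v^k\rangle\le\langle c^k,v^j\rangle-\delta^2$ if $k\ge2$;*
- *(iv) $k+1<N(j)$ whenever $\varphi(k)\le j$.*

*Proof* In $e^\perp$ choose an orthonormal sequence $e_2,e_3,\dots$ and, orthogonal to it, a copy of $L^2(\mathbb R)$. The functions $u(t)=(4/\pi)^{1/4}\exp(-2(\cdot-t)^2)$ satisfy $\langle u(s),u(t)\rangle=\exp(-(s-t)^2)$, and $u(t)\rightharpoonup0$ as $t\to\infty$. Put $u_0=0$ and

$$u_n=\exp\Bigl(\sum_{l=1}^{n-1}l^{-2}\Bigr)\,u\Bigl(\sum_{l=1}^{n-1}l^{-1}\Bigr),\qquad n\ge1 .$$

The norms $\|u_n\|$ are increasing and bounded, $\|u_1\|=1$, and $u_n\rightharpoonup0$. For $1\le n<m$,

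$$\langle u_n,u_m\rangle=\|u_n\|^2\exp\Bigl(\sum_{l=n}^{m-1}l^{-2}-\Bigl(\sum_{l=n}^{m-1}l^{-1}\Bigr)^2\Bigr).$$

Hence $\langle u_n,u_m-u_n\rangle\le0$ for all $m,n\ge0$, with equality if $m\in\{n,n+1\}$.

Put $k_0=1$ and $k_1=2$. For $n\ge2$ choose $k_n>k_{n-1}$ so large that

$$M_k\ge2^n\quad\text{and}\quad\varphi(k)\ge k_{n-1},\qquad\forall k\ge k_n-1.$$

Define $n(k)$ by $k_{n(k)}\le k<k_{n(k)+1}$, and put $N(k)=k_{n(k)+2}>k+1$. If $\varphi(k)\le j$, then $\varphi(k)<k_{n(j)+1}$, so $k<N(j)-1$. This is (iv).

For $j\ge2$ let $\tau_j=1/M_{j-1}$, increased by $2^{-n}$ when $j=k_n$. Then $\sum\tau_j^2<\infty$. Define

$$c^k=\delta u_{n(k)},\qquad p^k=\delta\sum_{j=2}^k\tau_je_j,\qquad v^k=c^k+p^k,\qquad d^k=\frac1\delta\Bigl(\frac{e_{k+1}}{\tau_{k+1}}-\frac{e_{N(k)}}{2\tau_{N(k)}}\Bigr),$$

with $\delta\in(0,\sqrt\varepsilon\,]$ small enough that $\|v^k\|^2\le\varepsilon$ for all $k$.

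The number $\langle p^k,p^j-p^k\rangle$ is zero for $j\ge k$ and negative for $j<k$. Together with the properties of $u_n$, this gives (i). It also gives (iii), because $\|c^k\|\ge\delta$ for $k\ge2$. The inner products in (ii) are immediate. Finally, for $k\ge k_2$,

$$\delta\|d^k\|\le M_k+2^{n(k)+1}\le3M_k.\qquad\square$$

**Theorem 3.1** *Let $\mathcal H$ be infinite-dimensional and $\sigma,\gamma\in(0,1)$. Suppose $\varphi(k)\to\infty$, $M_k>0$ and $\sum M_k^{-2}<\infty$. There exist a closed convex set $X$, a point $x^0\in X$ and a function $f\in C^\infty(\mathcal H)$ such that $F=\nabla f$ is monotone on $X$ and Algorithm 3.1 generates a bounded infinite sequence with*

$$\eta_k=1,\qquad\|\xi^k\|\le1,\qquad\|\zeta^k\|=O(M_k).$$

*Either of the following can be arranged:*

- *(a) $X$ is bounded, $F$ is strongly monotone on $X$, and the unique solution is at distance at least $2$ from the closed convex hull of the iterates;*
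- *(b) $X^*=\emptyset$.*

*Proof* Apply Lemma 3.1 with $\varepsilon\le1/20$ sufficiently small in terms of $\sigma$. The constants in $O(\varepsilon)$ below are absolute. In case (a) put $\kappa=\delta^2$ and $I=[0,3]$. In case (b) put $\kappa=0$ and $I=[0,\infty)$. Let $V$ be the closed convex hull of the $v^j$, and define

$$X=\{se+v:\ s\in I,\ v\in\min\{s,1\}\,V\},\qquad G(x)=\kappa x-e.$$

The set $X$ is closed and convex, because $V$ is bounded and contains $v^1=0$. The intended iterates and trial points are $x^0=0$, $y^0=e$, and

$$x^k=e+v^k,\qquad y^k=(2-\kappa)e+(1-\kappa)v^k,\qquad k\ge1.$$

They all lie in $X$. Moreover $y^k=x^k-G(x^k)$ for $k\ge0$, and $y^0=x^1$.

*The values at the trial points.* For $k\ge1$ put

$$\theta_k=\varepsilon2^{-k},\qquad\rho_k=2\kappa\|v^k\|^2+1/k,$$

$$\beta_k=(1-\kappa)^2-\theta_k\rho_k,\qquad\mu_k=\kappa(1-\kappa)+\theta_k,\qquad\lambda_k=(1-\kappa)\beta_k+\kappa\mu_k\|v^k\|^2.$$

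Then $\rho_k\le2$, $\mu_k=O(\varepsilon)$, and $\beta_k,\lambda_k=1+O(\varepsilon)$. In particular, we may assume $\lambda_k\ge\sigma$. Define

$$n^k=\theta_k(v^k+\rho_ke)-\lambda_kd^k,\qquad \zeta^k=G(y^k)+n^k=-\beta_ke+\mu_kv^k-\lambda_kd^k.$$

Thus $\|\zeta^k\|=O(M_k)$. The choice of $\lambda_k$ gives

$$\langle\zeta^k,x^j-y^k\rangle=\lambda_k\bigl(1-\langle d^k,v^j\rangle\bigr)+\mu_k\langle v^k,v^j-v^k\rangle,\qquad j\ge1. \tag{3.2}$$

*The function $f$.* For $x=se+v\in X$ we have $\langle d^k,x\rangle\ge0$ and

$$\langle n^k,x-y^k\rangle=\theta_kb_k(x)-\lambda_k\langle d^k,x\rangle, \tag{3.3}$$

where

$$b_k(x)=\langle v^k,v\rangle-(1-\kappa)\|v^k\|^2+\rho_k(s-2+\kappa).$$

Lemma 3.1(i) and (ii) give the following bounds.

- For every $j\ge0$, $b_k(x^j)\le\kappa\|v^k\|^2-\rho_k/2=-1/(2k)$.
- For $1\le j<k$, $b_k(y^j)=(1-\kappa)\langle v^k,v^j-v^k\rangle<0$.
- For $j>k$, $b_k(y^j)\le0$ and $\langle d^k,y^j\rangle\ge(1-\kappa)/2$.

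Hence there is $\omega_k\in(0,\theta_k\delta^2/4]$ such that

$$\langle n^k,p-y^k\rangle\le-\omega_k,\qquad\forall p\in\{x^j:j\ge0\}\cup\{y^j:j\ne k\}. \tag{3.4}$$

Fix a convex $\Phi\in C^\infty(\mathbb R)$ with $\Phi=0$ on $(-\infty,-1]$ and $\Phi'=1$ on $[0,\infty)$. Fix also $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,\frac18]$ and $\chi=1$ on $[\frac14,\infty)$. Put $w^k=c^k+e/k$ and

$$f_k(x)=\omega_k\Phi\bigl(\langle n^k,x-y^k\rangle/\omega_k\bigr),$$

$$f(x)=\frac\kappa2\|x\|^2-\langle e,x\rangle+f_1(x)+\sum_{k\ge2}\chi\bigl(\langle w^k,x\rangle/\delta^2\bigr)f_k(x).$$

The sequence $\{w^k\}$ is bounded and weakly null. So the sum is locally finite on $\mathcal H$, and $f\in C^\infty(\mathcal H)$.

The cutoffs have no effect on $X$. Indeed, for $x\in X$ and $k\ge2$, Lemma 3.1(iii) gives

$$b_k(x)\le\langle w^k,x\rangle-\delta^2+5\kappa\|v^k\|^2\le\langle w^k,x\rangle-\tfrac34\delta^2 .$$

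If $x$ also lies in the support of $f_k$, then $b_k(x)\ge-\delta^2/4$ by (3.3). Hence $\langle w^k,x\rangle\ge\delta^2/2$, and the $k$th cutoff equals one near $x$. It follows that

$$F(x)=G(x)+\sum_{k\ge1}\nabla f_k(x),\qquad x\in X. \tag{3.5}$$

Each $f_k$ is convex. So $F$ is monotone on $X$, and strongly monotone in case (a). By (3.4), $F(x^k)=G(x^k)$ for $k\ge0$ and $F(y^k)=\zeta^k$ for $k\ge1$.

*The run of the algorithm.* At $k=0$ we have $r^0=-e$ and $F(y^0)=-(1-\kappa)e$. For small $\varepsilon$ the unit step is accepted. Then $H_0^1=\{x:\langle e,x\rangle\ge1\}$, and the next iterate is $e=x^1$.

Suppose the algorithm has produced the intended points up to $x^k$, where $k\ge1$. Since $x^k-G(x^k)=y^k\in X$, we have $r^k=\xi^k=G(x^k)$ and

$$0<\|r^k\|^2=(1-\kappa)^2+\kappa^2\|v^k\|^2\le1.$$

By (3.2) with $j=k$, $\langle\zeta^k,r^k\rangle=\lambda_k\ge\sigma$. So $\eta_k=1$.

Let $\max\{1,\varphi(k)\}\le j\le k$. Then $j<k+1<N(j)$. By (3.2) and Lemma 3.1(i), (ii), the point $x^{k+1}$ lies on the boundaries of $H_j^1$ and $H_j^2$. It also lies in $H_0^1\cap H_0^2$. Hence $x^{k+1}\in C_k$.

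To see that it is the projection of $x^0=0$, consider the affine function

$$\ell(x)=\langle x^{k+1},x-x^{k+1}\rangle+\tfrac34\langle\zeta^k,x-y^k\rangle .$$

We have $\ell(0)=\frac12+O(\varepsilon)>0$. By (3.2), $\ell(x^j)=0$ for $k<j<N(k)$, and $\ell(x^j)\ge\frac38-O(\varepsilon)>0$ for all other $j\ge1$. The slope of $\ell$ in the direction $e$ is $1-\frac34\beta_k>0$. Since

$$X\subseteq\overline{\operatorname{conv}}\{x^j:j\ge0\}+[0,\infty)e,$$

we obtain $\ell\ge0$ on $X$. Therefore $\langle x^{k+1},x-x^{k+1}\rangle\ge0$ on $X\cap H_k^1\supseteq C_k$. Lemma 2.1 gives $x^{k+1}=P_{C_k}(0)$.

*The solution set.* Since $0\le\Phi'\le1$, formula (3.5) gives, for $x=se+v\in X$,

$$\langle F(x),e\rangle\le\kappa s-1+\sum_k\theta_k\rho_k\le5\varepsilon-1<0.$$

The direction $e$ is feasible at $x$ unless $s$ is the right endpoint of $I$. So there is no solution in case (b). In case (a), a solution exists by Lemma 2.2 and is unique by strong monotonicity. It has $s=3$, whereas every iterate has $s\le1$. □

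The first example depends on the shape of $X$, which has empty interior. The second has no constraints. A positive scalar factor changes the length of the trial step and the outcome of the test (3.1), but not the direction of $F$. We first choose bad step lengths for a quadratic, and then realize them by such a factor.

Write points of $\mathbb R\times\ell^2$ as $x=(s,v)$. For $\varepsilon\in(0,1/100)$ and $0\le\kappa\le\varepsilon^5$, put

$$a_i=1-\varepsilon2^{-i},\qquad b_i=\varepsilon^24^{-i}\quad(i\ge1),\qquad A=\operatorname{diag}(a_i),\qquad x^0=(0,b),$$

$$q(s,v)=\frac\kappa2s^2-s+\frac12\langle Av,v\rangle,\qquad G(s,v)=\nabla q(s,v)=(\kappa s-1,Av).$$

**Lemma 3.2** *If $\varepsilon$ is small enough, then for each $\kappa\in[0,\varepsilon^5]$ there are points $x^k=(s_k,v^k)$ and numbers $t_k\ge4/3$ with the following properties. Here $y^k=x^k-t_kG(x^k)$ and $g^k=G(y^k)$.*

- *(i) For $k\ge0$, $\langle g^k,G(x^k)\rangle>0$, and $x^{k+1}$ is the projection of $x^0$ onto $\{x:\langle g^k,x-y^k\rangle\le0\}\cap H_k^2$.*
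- *(ii) For $k\ge1$, $\|x^k-x^0\|\le2$, $t_k\le4$, $\frac12\le\|v^k\|^2\le\frac52$, and all $v_i^k$ are positive.*
- *(iii) For $k\ge1$ there is $\nu_k\in(0,2)$ such that, with $h_k=\varepsilon/k$ and $\pi_k(a)=t_ka^2-a$,*

$$v_i^{k+1}=\bigl(1-h_k\nu_k+h_k\pi_k(a_i)\bigr)v_i^k+h_k\nu_kb_i. \tag{3.6}$$

*Proof* All implied constants are absolute. For $x=(s,v)$ and $t>0$ put

$$g(t)=G(x-tG(x))=-\bigl((1-t\kappa)(1-\kappa s),\ (tA^2-A)v\bigr),$$

$$D(t)=\langle g(t),G(x)\rangle=(1-t\kappa)(1-\kappa s)^2-\langle(tA^3-A^2)v,v\rangle .$$

First let $x=x^0$ and $t=\rho/\|b\|^2$, where $\frac12\le\rho\le2$. Since $\|b\|^2=\varepsilon^4/15$, we have

$$t\kappa\le30\varepsilon,\qquad D(t)=1-\rho+O(\varepsilon),\qquad\|g(t)\|=t\|b\|(1+O(\varepsilon)),\qquad t\|b\|\ge\varepsilon^{-2}.$$

So $tD(t)/\|g(t)\|$ exceeds $\sqrt2$ at $\rho=\frac12$ and is negative at $\rho=2$. Choose $t_0$ where it equals $\sqrt2$. Then (i) holds for $k=0$ with $x^1=x^0-\sqrt2\,g^0/\|g^0\|$. The following conditions hold for $k=1$:

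$$0\le s_k\le\tfrac65,\qquad v_i^k>0\ \ (i\ge1),\qquad 2\le\|x^k-x^0\|^2\le2+\varepsilon. \tag{3.7}$$

Suppose the construction has reached $x=x^k$ and (3.7) holds so far. Let $u=x^k-x^0$, and let $P$ be the orthogonal projection onto $u^\perp$. Then

$$\|v^k\|^2=2-s_k^2+O(\varepsilon)\in[\tfrac12,\tfrac52].$$

For $1\le t\le4$ we have $\|g(t)\|=O(1)$ and $D(t)=1-(t-1)\|v^k\|^2+O(\varepsilon)$. Thus $tD(t)-h_k\|Pg(t)\|^2$ is positive at $t=1$ and negative at $t=4$. Choose $t_k\in(1,4)$ with

$$t_kD(t_k)=h_k\|Pg^k\|^2. \tag{3.8}$$

Then $(t_k-1)\|v^k\|^2=1+O(\varepsilon)$, so $t_k\ge4/3$. Consequently

$$\pi_k>0\quad\text{and}\quad\pi_k'\ge1\qquad\text{on }[a_1,1]. \tag{3.9}$$

Write $Pg^k=g^k+\nu_ku$. Then

$$\nu_k=-\frac{\langle g^k,u\rangle}{\|u\|^2}=\frac{s_k+(t_k-1)\|v^k\|^2}{2}+O(\varepsilon)=\frac{s_k+1}2+O(\varepsilon)\in(0,2).$$

We claim that $Pg^k\ne0$. Otherwise $(\nu_k-\pi_k(a_i))v_i^k=\nu_kb_i>0$ for all $i$, which forces $\nu_k\ge\pi_k(1)$. By (3.9), $v_i^k\le2b_i/(1-a_i)=2\varepsilon2^{-i}$, contrary to $\|v^k\|^2\ge\frac12$. Hence $D(t_k)>0$ by (3.8).

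Define $x^{k+1}=x^k-h_kPg^k$. This point lies on the boundary of $H_k^2$, and $\langle g^k,x^{k+1}-y^k\rangle=0$ by (3.8). Moreover,

$$x^0-x^{k+1}=(1-h_k\nu_k)(x^0-x^k)+h_kg^k$$

is a nonnegative combination of the outer normals of the two halfspaces. Lemma 2.1 gives (i). The $\ell^2$ component of this identity is (3.6), so $v_i^{k+1}>0$.

Its first component gives $0\le s_{k+1}\le s_k+h_k$ and

$$s_{k+1}=s_k+h_k\bigl(1-\tfrac12s_k(s_k+1)+O(\varepsilon)\bigr).$$

If $s_k\le\frac{11}{10}$, then $s_{k+1}\le s_k+h_k\le\frac65$. Otherwise the bracket is negative, and again $s_{k+1}\le\frac65$. Finally,

$$\|x^{k+1}-x^0\|^2=2+\sum_{j=1}^k\|x^{j+1}-x^j\|^2=2+O(\varepsilon^2),$$

because $\|x^{j+1}-x^j\|\le h_j\|g^j\|=O(\varepsilon/j)$. So (3.7) holds for $k+1$. □

The recursion (3.6) favors coordinates with larger $a_i$. There is no largest $a_i$, so the mass of $v^k$ escapes to ever later coordinates.

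**Lemma 3.3** *Neither of the sequences $\{x^k\}$ and $\{y^k\}$ in Lemma 3.2 has a strongly convergent subsequence.*

*Proof* Put $\delta_i=\varepsilon2^{-i-1}$, so that $2b_i=8\delta_i^2$ and $\sum\delta_i^2=\varepsilon^2/12$. Fix $j\ge1$, and for $k\ge1$ define

$$L_k=\max\Bigl\{16,\ \max_{i\le j}\frac{v_i^k}{\delta_i}\Bigr\},\qquad T_k=\Bigl(\sum_{i>j}(v_i^k)^2\Bigr)^{1/2},\qquad\mu_k=1-h_k\nu_k+h_k\pi_k(a_{j+1}).$$

Then $0<T_k\le2$ and $\frac12\le\mu_k\le2$. By (3.6) and (3.9), $T_{k+1}\ge\mu_kT_k$. For $i\le j$ we have $a_{j+1}-a_i\ge\delta_i$, and hence

$$\frac{v_i^{k+1}}{\delta_i}\le(\mu_k-h_k\delta_i)L_k+8h_k\delta_i\le\Bigl(\mu_k-\frac{h_k\delta_i}2\Bigr)L_k\le\mu_k\Bigl(1-\frac{h_k\delta_j}4\Bigr)L_k .$$

If $L_{k+1}>16$, this bounds $L_{k+1}$. If $L_{k+1}=16$, then $T_{k+1}^2\ge\frac12-16^2\varepsilon^2/12\ge\frac14$. In both cases,

$$\frac{L_{k+1}}{T_{k+1}}\le\max\Bigl\{32,\ \Bigl(1-\frac{h_k\delta_j}4\Bigr)\frac{L_k}{T_k}\Bigr\}.$$

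Since $\sum h_k=\infty$, we have $L_k/T_k\le32$ for all large $k$. Thus $0<v_j^k\le64\delta_j$ for all large $k$.

As $j$ was arbitrary, a strong cluster point $\bar v$ of $\{v^k\}$ would satisfy $\|\bar v\|^2\le64^2\varepsilon^2/12<\frac12$. This contradicts Lemma 3.2(ii).

The $\ell^2$ component of $y^k$ is $(\mathrm{Id}-t_kA)v^k$. The inverse $(\mathrm{Id}-tA)^{-1}$ exists and depends continuously on $t\in[\frac43,4]$. So a strongly convergent subsequence of $\{y^k\}$ would yield one of $\{v^k\}$. □

**Theorem 3.2** *Let $\mathcal H$ be infinite-dimensional, $X=\mathcal H$ and $\varphi(k)=k$. There exist a continuous convex quadratic $q$, a $C^\infty$ function $\psi:\mathcal H\to[1,\infty)$ and a point $x^0$ with the following property. The mapping $F=\psi\nabla q$ is pseudo-monotone, and for all $\sigma,\gamma\in(0,1)$ Algorithm 3.1 generates an infinite sequence with*

$$\eta_k=1,\qquad\|x^k-x^0\|\le2,\qquad\forall k\ge0.$$

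*Either of the following can be arranged:*

- *(a) $q$ is strongly convex, and the distance from $x^0$ to the unique solution exceeds any prescribed number;*
- *(b) $X^*=\emptyset$.*

*Proof* Write $\mathcal H=(\mathbb R\times\ell^2)\oplus\mathcal H'$, and extend the quadratic above by adding $\frac12\|x'\|^2$ for $x'\in\mathcal H'$. Take the sequences of Lemma 3.2.

By part (i) of that lemma, $x^{k+1}\in H_k^2$ and $x^{k+1}\ne x^k$. So $\|x^k-x^0\|$ increases strictly, and the $x^k$ are distinct. No $y^k$ equals any $x^j$, because the $\ell^2$ coordinates of $y^k$ are negative. By Lemma 3.3, the set $S$ of all $x^k$ and $y^k$ has no accumulation point, and each of its points equals $y^k$ for only finitely many $k$. We can therefore assign values $\psi(p)\ge1$, for $p\in S$, so that

$$\psi(x^k)=t_k,\qquad\psi(y^k)\ge\frac{t_k\|G(x^k)\|^2}{\langle g^k,G(x^k)\rangle}. \tag{3.10}$$

Choose disjoint closed balls centered at the points of $S$, with radii tending to zero. They form a locally finite family. Adding to the constant $1$ a nonnegative smooth radial bump in each ball extends $\psi$ to a $C^\infty$ function on $\mathcal H$.

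A positive multiple of a monotone mapping is pseudo-monotone, so $F=\psi G$ is pseudo-monotone. At $x^k$ the residual is $r^k=t_kG(x^k)\neq0$, and the first trial point is $y^k$. By (3.10),

$$\langle F(y^k),r^k\rangle\ge\|r^k\|^2,$$

so $\eta_k=1$. The vector $F(y^k)$ is a positive multiple of $g^k$. By Lemma 3.2(i), the next iterate is $x^{k+1}$.

The solutions are the zeros of $G$. If $\kappa=0$, there are none. If $\kappa>0$, the only one is $(1/\kappa,0)$, and $\kappa$ may be arbitrarily small. □

We now turn to the matching positive results. The next lemma collects the standard part of the analysis; compare [1, 9, 11].

**Lemma 3.4** *Let $F$ be continuous and pseudo-monotone on $X$, and suppose Algorithm 3.1 generates an infinite sequence. Then*

$$\|x^{k+1}-x^k\|^2\le\|x^{k+1}-x^0\|^2-\|x^k-x^0\|^2,\qquad\sigma\eta_k\|r^k\|^2\le\|\zeta^k\|\,\|x^{k+1}-x^k\|. \tag{3.11}$$

*Moreover, (D) holds if $\{x^k\}$ is unbounded, or has a weak cluster point in $X^*$, or has a strong cluster point. In particular, (D) holds if $\dim\mathcal H<\infty$.*

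*Proof* The first inequality follows from $x^{k+1}\in H_k^2$. The second follows from (3.1) and $x^{k+1}\in H_k^1$.

Lemma 2.1 gives $C_k\subseteq H_{k+1}^2$, and Lemma 2.2 gives $X^*\subseteq H_k^1$. By induction, $X^*\subseteq H_k^2$ for all $k$. If $X^*\neq\emptyset$, then $x^*=P_{X^*}(x^0)$ therefore satisfies

$$\|x^k-x^*\|^2\le\|x^*-x^0\|^2-\|x^k-x^0\|^2. \tag{3.12}$$

If the sequence is unbounded, then $X^*=\emptyset$ by (3.12), and $\|x^k-x^0\|\to\infty$ by (3.11). If it has a weak cluster point in $X^*$, then $\lim\|x^k-x^0\|\ge\|x^*-x^0\|$, and (3.12) gives $x^k\to x^*$.

Suppose a subsequence converges strongly to $\bar x$. Then the whole sequence is bounded and $x^{k+1}-x^k\to0$. Put $\bar r=\bar x-P_X(\bar x-F(\bar x))$. By Lemma 2.1, $\langle F(\bar x),\bar r\rangle\ge\|\bar r\|^2$. If $\bar r\ne0$, then $\langle F(\bar x-\gamma^m\bar r),\bar r\rangle>\sigma\|\bar r\|^2$ for some $m$. By continuity, $\eta_k\ge\gamma^m$ eventually along the subsequence. The corresponding $y^k$ lie in a compact subset of $X$, so their values $\zeta^k$ are bounded. This contradicts (3.11). Hence $\bar r=0$, that is, $\bar x\in X^*$. □

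Part (a) of the next theorem is the usual shrinking projection argument [13], and part (b) is a direct consequence of (3.11). By Remark 2.1, part (c) contains Theorem 3.2 of [1].

**Theorem 3.3** *Let $F$ be continuous and monotone on $X$, and suppose Algorithm 3.1 generates an infinite sequence. Then (D) holds under each of the following conditions:*

- *(a) $\varphi$ is bounded;*
- *(b) $\{\xi^k\}$ is bounded and $\sum\eta_k^2/\|\zeta^k\|^2=\infty$;*
- *(c) $\varphi(k)=k$, $\inf\eta_k>0$, and $F$ has a monotone extension to an open set containing $X$.*

*Proof* Translate so that $x^0=0$. By Lemma 3.4 we may assume that $\{x^k\}$ is bounded. Then $\sum\|x^{k+1}-x^k\|^2<\infty$.

(a) For $m>k\ge\sup\varphi$ we have $x^m\in H_k^2$, so $\|x^m-x^k\|^2\le\|x^m\|^2-\|x^k\|^2$. The sequence is Cauchy, and Lemma 3.4 applies.

(b) For $u\in X$, Lemma 2.1 gives $\langle\xi^k-r^k,u-z^k\rangle\ge0$. With monotonicity, this yields

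$$\langle F(u),x^k-u\rangle\le\langle\xi^k,x^k-u\rangle\le\|r^k\|\bigl(\|\xi^k\|+\|z^k-u\|\bigr). \tag{3.13}$$

By (3.11), $\sum\eta_k^2\|r^k\|^4/\|\zeta^k\|^2<\infty$. So $r^k\to0$ along a subs, which we may take such that $x^k$ converges weakly along it. By (3.13) and Lemma 2.2, the weak limit lies in $X^*$. Lemma 3.4 applies.

(c) Suppose first that $r^k\to0$ along a subsequence. Lemma 2.3 with $C=\{0\}$, together with (3.13) for $u=0$, gives

$$2\rho\|\xi^k\|-B(1+\|x^k\|)\le\|r^k\|\bigl(\|\xi^k\|+\|z^k\|\bigr).$$

So $\xi^k$ is bounded along that subsequence, and we finish as in (b).

It remains to treat the case $\inf\|r^k\|>0$. Then $1+\|y^k\|=O(\|r^k\|)$, and (3.11) gives $\|\zeta^k\|/(1+\|y^k\|)\to\infty$. By Lemma 2.3, for each compact $C\subseteq X$ there are $\rho>0$ and $K\ge1$ such that

$$\langle\zeta^k,y^k-u\rangle\ge\rho\|\zeta^k\|,\qquad\forall u\in C,\ k\ge K. \tag{3.14}$$

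We first find a point of $X$ in all the $H_k^1$, by the separation argument of Debrunner and Flor [20]. Taking $C=\{0\}$ in (3.14), we can choose $R>0$ such that

$$\langle\zeta^k,y^k\rangle\ge\|y^k\|-R,\qquad\forall k\ge0.$$

Suppose $X_R=\{u\in X:\|u\|\le R\}$ does not meet $\bigcap_kH_k^1$. By weak compactness, it already misses the intersection of finitely many of these halfspaces. Separation in finite dimension then gives finitely many weights $\alpha_j\ge0$, with sum one, such that

$$\sum_j\alpha_j\langle\zeta^j,u-y^j\rangle>0,\qquad\forall u\in X_R .$$

Taking $u=0$ gives $\sum\alpha_j\|y^j\|<R$. So $\bar y=\sum\alpha_jy^j$ belongs to $X_R$. But monotonicity gives

$$\sum_j\alpha_j\langle\zeta^j,\bar y-y^j\rangle\le\sum_j\alpha_j\langle F(\bar y),\bar y-y^j\rangle=0,$$

a contradiction. Hence some $z\in X$ lies in every $H_k^1$. Since $C_k\subseteq H_{k+1}^2$, it also lies in every $H_k^2$.

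Now apply (3.14) to the segment $C=[0,z]$. Let $W$ be the set of points of $X$ within distance $\rho$ of this segment. Then $W\subseteq H_k^1$ for $k\ge K$, and so

$$W\cap H_k^2\subseteq H_m^2,\qquad m\ge k\ge K. \tag{3.15}$$

For $k\ge1$ we have $\langle x^k,z\rangle\ge\|x^k\|^2>0$. The boundary of $H_k^2$ meets the segment at $t_kz$, where $t_k=\|x^k\|^2/\langle x^k,z\rangle\in(0,1]$. By (3.15), $t_k$ is nonincreasing for $k\ge K$, and hence convergent.

Choose $\lambda\in(0,1)$ with $\lambda\|x^k-t_kz\|\le\rho$ for all $k\ge1$. Then $(1-\lambda)t_kz+\lambda x^k\in W\cap H_k^2$. For $m\ge k\ge K$, (3.15) gives

$$0\le(1-\lambda)(t_k-t_m)\langle x^m,z\rangle+\lambda\langle x^m,x^k-x^m\rangle .$$

Since $\|x^m\|\ge\|x^k\|$, we have $\langle x^m,x^m-x^k\rangle\ge\frac12\|x^m-x^k\|^2$. Therefore

$$\lambda\|x^m-x^k\|^2\le2(t_k-t_m)\|x^m\|\,\|z\|.$$

The sequence is Cauchy, and Lemma 3.4 completes the proof. □

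Theorems 3.1 and 3.3 together give two exact thresholds.

**Corollary 3.1** *Let $\mathcal H$ be infinite-dimensional, and fix $\sigma,\gamma\in(0,1)$. Consider all infinite runs of Algorithm 3.1, over all closed convex sets $X$, all $x^0\in X$, and all mappings that are continuous and monotone on $X$.*

- *(i) For a nondecreasing window $\varphi$, all such runs satisfy (D) if and only if $\varphi$ is bounded.*
- *(ii) Let $\varphi(k)=k$ and $M_k>0$. All such runs with $\inf\eta_k>0$, $\sup\|\xi^k\|<\infty$ and $\|\zeta^k\|=O(M_k)$ satisfy (D) if and only if $\sum M_k^{-2}=\infty$.*

*Both equivalences remain true when (D) is replaced by either of its halves.*

For instance, in (ii) the growth bound $O(\sqrt{k\log k})$ is sufficient, and the bound $O(\sqrt k\,\log k)$ is not.
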